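# Isotropy and Volume in Subquartic Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that a convex body in $\mathbb R^n$, given by a separation oracle together with inner and outer radii, can be put in near-isotropic position with $\widetilde O(n^{3.75})$ arithmetic operations. Its volume can be estimated to relative error $\varepsilon$ with $\widetilde O(n^{3.75}+n^{3.38}/\varepsilon^2)$ operations. These bounds count real arithmetic outside the oracle and use fast matrix multiplication. They also hold for a membership oracle whose query vector is edited in place. At the customary $O(n^2)$ operations per query, the best previous algorithm takes time $\widetilde O(n^5)$. For a polytope with $m$ inequalities and known radii, our total time is $\widetilde O(mn^{2.75}+mn^{2.38}/\varepsilon^2)$, compared with the bound of about $mn^{3.69}/\varepsilon^2$ of Jia, Laddha, Lee and Vempala.

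## 1 Introduction

A volume algorithm pays for its oracle queries and for the arithmetic that prepares them. Since the work of Dyer, Frieze and Kannan [3], the first cost has fallen steadily. Cousins and Vempala [1] reached $\widetilde O(n^3)$ membership queries for well-rounded bodies. Jia, Laddha, Lee and Vempala [9] rounded a general body with $\widetilde O(n^{3.5})$ queries. Liu, Peng, Stepin and Tang [15] lowered this to $\widetilde O(n^3)$ and proved that isotropic rounding needs $\widetilde\Omega(n^3)$.

The second cost has received less attention. The random walk runs in coordinates where the body is round, while the oracle works in the original coordinates. Each query therefore involves a dense matrix–vector product.

| Algorithm | Membership queries | Time |
|---|---|---|
| Kannan–Lovász–Simonovits [11] | $n^5$ | $n^7$ |
| Lovász–Vempala [17] | $n^4$ | $n^6$ |
| Jia–Laddha–Lee–Vempala [9] | $n^{3.5}$ | $n^{5.5}$ |
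| Liu–Peng–Stepin–Tang [15] | $n^3$ | $n^5$ |
| This paper | $n^{3.25}$ (in place) | $n^{3.75}$ |

*Table 1. Rounding and constant-accuracy volume estimation for general bodies, up to logarithms. Earlier algorithms are charged $n^2$ operations per query.*

The exponent four is a natural threshold. By the lower bound of [15], a rounding algorithm that writes out each membership query afresh needs time $\widetilde\Omega(n^4)$, even if changing coordinates is free. We go below this threshold when the oracle returns separating hyperplanes, or when its input may be edited between calls.

### 1.1 Main results

Throughout, $K\subset\mathbb R^n$ is a convex body with $B(0,r)\subseteq K\subseteq B(0,R)$ for known $r,R$. It is given by a separation oracle or an in-place membership oracle, as defined in Section 2. *Time* means real arithmetic operations outside the oracle. The algorithms succeed with probability $1-\delta$, and $\widetilde O$ hides powers of $\log(nR/(r\varepsilon\delta))$.

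**Theorem 1.1 (Well-rounded to isotropic).** Given an affine map that makes $K$ well-rounded, one can find a map that makes it near-isotropic in time $\widetilde O(n^{3.5})$. The algorithm uses $\widetilde O(n^2)$ separation queries or $\widetilde O(n^3)$ membership queries.

**Theorem 1.2 (Isotropy).** An affine map that makes $K$ near-isotropic can be found in time $\widetilde O(n^{3.75})$. The algorithm uses $\widetilde O(n^{2.25})$ separation queries or $\widetilde O(n^{3.25})$ membership queries.

**Theorem 1.3 (Volume).** The volume of $K$ can be estimated to relative error $\varepsilon$ in time
$$\widetilde O(n^{3.75}+n^{3.38}/\varepsilon^2).$$
The algorithm uses $\widetilde O(n^{2.25}+n^2/\varepsilon^2)$ separation queries, or $n$ times as many membership queries. If $K$ is well-rounded in the oracle's own coordinates, the time is $\widetilde O(n^3/\varepsilon^2)$.

For polytopes we can also account for the work inside the oracle.

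**Theorem 1.4 (Polytope volume).** If $K$ is given by $m$ linear inequalities, together with $r$ and $R$, its volume can be estimated to relative error $\varepsilon$ with $\widetilde O(mn^{2.75}+mn^{2.38}/\varepsilon^2)$ arithmetic operations in total.

At constant accuracy, earlier bounds for polytope volume include about $mn^{3.69}$ [9] and $m^2n^{2.04}$ [14]. When $m$ is close to $n$, a single sample can be drawn faster, with about $m^2n^{1.38}$ operations [8].

These results do not improve query complexity: Theorem 1.2 makes $n^{1/4}$ times as many membership queries as [15]. We do not analyze bit complexity, and we prove no matching lower bound on time.

### 1.2 Approach

Jia et al. [9] speed up the ball walk in a polytope by drawing its steps in advance and multiplying them by the constraint matrix all at once. Each step is still a dense vector, so this cannot bring $n^3$ steps below quartic time.

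Billiard-type walks [7] change direction much less often. Building on Eberle and Lörler [4], Liu et al. [15] showed that reflected dynamics sample with $\widetilde O(n^2\sqrt\kappa)$ membership queries from a warm start, when the body contains a unit ball and has covariance at most $\kappa I$. We give a discrete version with the same rate that needs only $\widetilde O(n\sqrt\kappa)$ matrix–vector products. However, each product depends on the oracle's last answer, so the products along one walk cannot be prepared in advance.

We therefore batch the products of different walks. This helps only if the algorithm has no long sequential stretch. We adapt the trade-off of [9] between the number of samples and their cost, and run about $n/\kappa$ walks of length $n\sqrt\kappa$ side by side. For a well-rounded body $\kappa$ is at most about $n$, and each stage costs $\widetilde O(n^{3.5})$. All walks in a batch start from the same random point. They are conditionally independent, which is enough for our estimates.

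It remains to keep the body well-rounded as it grows. In [9], $K$ is intersected with balls whose radii grow by a factor $1+n^{-1/2}$. Doubling the radius can produce $\kappa\approx n^2$ [15], and then our bound for a single walk is already quartic. We intersect balls with the cylinder $K\times\mathbb R^{20n}$ instead. This softens the boundary of the ball and permits a factor $1+\Omega(n^{-1/4})$.

## 2 Preliminaries

Write $\mathsf B$ for the Euclidean unit ball. Moments of a body refer to its uniform distribution. A body $C\subset\mathbb R^d$ is *well-rounded* if $\mathsf B\subseteq C$ and $\mathbb E|x|^2=\widetilde O(d)$. It is *near-isotropic* if $\frac12I\preceq\operatorname{Cov}\preceq2I$ and $|\mathbb Ex|\le\frac12$. A distribution $\nu$ is *$M$-warm* for $\pi$ if $\nu\le M\pi$.

**Lemma 2.1.** Let $X\in\mathbb R^d$ have a logconcave density proportional to $e^{-V}$, with mean $\bar x$ and covariance $\Sigma$.

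1. [10, 15] The support contains $\bar x+\Sigma^{1/2}\mathsf B$. If $X$ is uniform on a body, that body lies in $\bar x+(d+1)\Sigma^{1/2}\mathsf B$.
2. [18] For $t\ge1$, $\Pr(|X|\ge t(\mathbb E|X|^2)^{1/2})\le e^{1-t}$.
3. [20] There is an absolute constant $c_1$ such that $\Pr(|\Sigma^{-1/2}(X-\bar x)|\ge c_1t\sqrt d)\le e^{-t\sqrt d}$ for $t\ge1$.
4. [5] For $|\lambda|\le\frac12$, $\mathbb Ee^{\lambda(V-\mathbb EV)}\le e^{\lambda^2d}$.
5. [12] The Poincaré constant is $O(\|\Sigma\|_{\rm op}\log d)$.
6. (Brascamp–Lieb and Gaussian concentration.) If $V-\alpha|x|^2/2$ is convex, then $\Sigma\preceq I/\alpha$, and $\mathbb Ee^{f-\mathbb Ef}\le e^{\ell^2/(2\alpha)}$ for every $\ell$-Lipschitz $f$.

By part 1, a near-isotropic body scaled by $5$ is well-rounded.

We also use the matrix Bernstein inequality [22]. If $y_i\in\mathbb R^d$ are i.i.d., $|y_i|^2\le b$ with $b\ge1$, and $\mathbb Ey_iy_i^\top\preceq2I$, then $O(b\log(d/\delta))$ samples estimate $\mathbb Ey_iy_i^\top$ to any fixed operator-norm error with probability $1-\delta$.

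**Computational model.** Real arithmetic, elementary functions, and drawing a uniform or Gaussian number have unit cost. Two $n\times n$ matrices can be multiplied in time $O(n^{2.38})$ [24].

A *separation oracle* is a fixed measurable function. Given $x$, it reports $x\in K$ or returns $a\ne0$ with $a\cdot y\le a\cdot x$ for all $y\in K$. We charge $O(n)$ for a call. An *in-place membership oracle* reads its query from an array that persists between calls. We charge one operation per call and one per entry changed.

Fix $P=(nR/(r\varepsilon\delta))^{c_0}$ for a large absolute constant $c_0$, and let $L=\log P$. By taking the product of $K$ with a ball if necessary, we assume $n\ge L$.

Each body $C$ that we use is a known affine image of a set
$$\{(x,z)\in K\times\mathbb R^{d-n}: q_i(x,z)\le1,\ i=1,2,3\},$$
where $d=O(n)$ and the $q_i$ are known convex quadratics. We call $(x,z)$ the *stored coordinates*. As long as our estimates succeed, the following will hold: $C$ has diameter at most $P$, the linear part of the map and its inverse have norm at most $P$, and we know a point $o$ with $B(o,1/P)\subseteq C$.

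The sampler is analyzed in Appendix A.

**Theorem 2.2.** Let $C$ be such a body, with uniform distribution $\pi$. Suppose that for a known $\kappa\in[1,P]$ and some point $c$, which need not be known,
$$B(c,1)\subseteq C,\qquad \operatorname{Cov}(\pi)\preceq\kappa I,\qquad \mathbb E_\pi|x-c|^2\le\kappa d .$$
There is a Markov kernel $Q$ such that, from every $P$-warm start:

- its output is within total variation distance $2/P$ of $\pi$;
- except with probability $1/P$, it can be simulated in $\widetilde O(n\sqrt\kappa)$ rounds.

A *round* consists of $\widetilde O(1)$ matrix–vector products, $\widetilde O(n)$ other operations, and either $\widetilde O(1)$ separation queries or $\widetilde O(n)$ membership queries. The matrices are those of the coordinate map, its transpose, and the $q_i$.

We call one application of $Q$ a *walk*. An algorithm fails if a walk exceeds its budget of rounds, so all our time bounds hold in the worst case.

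Suppose $B$ walks use the same matrices and are run in lockstep. For $B\le n$, splitting into $B\times B$ blocks performs one round for all of them in time $\widetilde O(n^2B^{0.38})$. For $B>n$ the time is $\widetilde O(n^{1.38}B)$. The whole batch therefore takes time
$$\widetilde O\big(\sqrt\kappa\,(n^3\sqrt B+n^{2.38}B)\big).\tag{2.1}$$

## 3 Algorithm and Analysis

For a body $C\subset\mathbb R^d$ with the origin in its interior, put $N=10d$ and define its *lift*
$$C^s=\{(x,z)\in C\times\mathbb R^{2N}:|x|^2+|z|^2\le s^2\}.$$
The $x$-marginal $\mu_s$ of the uniform distribution on $C^s$ has density $w_s\mathbf 1_C/Z_s$, where
$$w_s(x)=(1-|x|^2/s^2)_+^N,\qquad Z_s=\int_Cw_s .$$

> **Algorithm 1: Round$(K,r,R)$**
> 1. Set $t=r$. The lift $K^r$ is a ball, so its mean and covariance are known.
> 2. While $t<R\sqrt{20n}$:
>    - Take coordinates in which $K^t$ is near-isotropic, and scale them by $5$.
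>    - Set $t\leftarrow(1+n^{-1/4}/50)t$ and run Moments$(K^t)$ in these coordinates.
> 3. Use the $x$-blocks of the last estimates to choose coordinates for $K$ in the same way. Return Moments$(K)$.

Both this loop and the subroutine Moments rely on the following comparison.

**Lemma 3.1.** Let $s\le s'\le(1+\eta)s$ with $\eta\le1/50$. Let $Y(x)$ be the value of the radial function $w_{s'}/w_s$ at radius $\min(|x|,0.8s)$. Put $\Delta=\eta^2d$. If $C\subseteq D\mathsf B$ and $s\ge2D$, one may take $\Delta=\eta^2dD^2/s^2$ instead. With expectations under $\mu_s$:

(a) $(1-e^{-4d})Z_{s'}/Z_s\le\mathbb EY\le Z_{s'}/Z_s$.

(b) Both $\mathbb EY^2/(\mathbb EY)^2$ and $\mathbb E[d\mu_s/d\mu_{s'}]$ are at most $e^{O(1+\Delta)}$.

(c) $\mu_{s'}(E)\le e^{-4d}+e^{O(1+\Delta)}\sqrt{\mu_s(E)}$ for every measurable $E$.

*Proof.* By convexity, $\operatorname{vol}(C\cap\frac s4\mathsf B)\ge4^{-d}\operatorname{vol}(C\cap s\mathsf B)$. Hence, for every $s$,
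$$\mu_s(|x|>s/\sqrt2)\le 2^{-N}(16/15)^N4^d\le e^{-4d}.\tag{3.1}$$
In particular, $\mu_{s'}(|x|>0.8s)\le e^{-4d}$.

Let $V=-\log w_s$, $u=|x|^2/s^2$ and $\beta=(s/s')^2$. Then
$$\frac{d}{dV}\log\frac{w_{s'}}{w_s}=\frac{1-\beta}{1-\beta u}.$$
This is nonnegative, and it is at most $6\eta$ when $u\le0.64$. So $Y\le w_{s'}/w_s$, with equality for $|x|\le0.8s$. This proves (a).

Moreover, $\log Y$ is a $6\eta$-Lipschitz function of $V$. By Lemma 2.1(4), there is $y_0>0$ with
$$\mathbb E(Y/y_0)^q\le e^{O(1+\Delta)}\qquad(|q|\le2).\tag{3.2}$$
If $C\subseteq D\mathsf B$ and $s\ge2D$, then $\log Y$ is $(16\eta ND/s^2)$-Lipschitz on $C$. Also $\nabla^2V\succeq(2N/s^2)I$. Lemma 2.1(6) then gives (3.2) with the second value of $\Delta$.

Part (b) follows from (3.2), since $\mathbb EY\ge1/\mathbb EY^{-1}$ and $d\mu_s/d\mu_{s'}\le2\,\mathbb EY/Y$. For (c), apply Cauchy–Schwarz to $\mu_{s'}(E)\le e^{-4d}+\mathbb E[Y\mathbf 1_E]/\mathbb EY$. ∎

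### 3.1 Inner loop: moments of a well-rounded body

Let $C\subset\mathbb R^d$ be well-rounded. By Lemma 2.1(2), there is $D=\widetilde O(\sqrt d)$, with $D\ge\sqrt d$, such that $D\mathsf B$ contains all but a $P^{-10}$ fraction of $C$. By Lemma 2.1(1), the covariance of $C$ is at least $(d+1)^{-2}I$. Intersecting with $D\mathsf B$ therefore has a negligible relative effect on the volume and the moments. From now on we assume
$$\mathsf B\subseteq C\subseteq D\mathsf B .$$

To draw one sample, we apply the accelerated schedule of Gaussian cooling [1] to the lifts. Begin with a uniform point of $C^1$, which is a ball. Repeatedly multiply $s$ by $1+\eta_s$, where
$$\eta_s=\frac1{50}\min\Big(1,\ \frac{\max(1,s/D)}{\sqrt d}\Big).$$
After each increase, keep $x$, redraw $z$ uniformly in its new fiber, and run a walk in $C^s$ with $\kappa_s=\max(1,s^2/d)$. Once $s\ge D\sqrt{2N}$, discard $z$ and run a walk in $C$ with $\kappa=D^2$. We call this procedure a *pilot*.

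**Lemma 3.2.** The schedule has $\widetilde O(\sqrt{n/\kappa_s})$ radii in $[s,2s]$. A pilot takes $\widetilde O(n^{1.5})$ rounds. Each point it produces is within total variation distance $\widetilde O(\sqrt n)/P$ of uniform in the corresponding body.

*Proof.* The body $C^s$ contains the unit ball and lies in the ball of radius $s$. Its covariance is block diagonal. Both blocks are at most $(s^2/2N)I$, by Lemma 2.1(6) for $x$ and by symmetry for $z$. So Theorem 2.2 applies with $\kappa_s$.

Each step has $\Delta=O(1)$. By Lemma 3.1(b) and Markov's inequality, $\mu_s$ is within $O(1/P)$ of a $P$-warm start for the next distribution. Redrawing $z$ preserves warmness. At the last radius, $w_s\ge\frac12$ on $C$, so $\mu_s$ is $2$-warm for the uniform distribution. Thus each step adds $O(1/P)$ to the error.

For $s\le D$, there are $O(\sqrt d)$ radii in $[s,2s]$, and $\kappa_s=\widetilde O(1)$. For $s>D$, there are $O(1+D/\sqrt{\kappa_s})$ radii, and $\kappa_s=O(D^2)$. Each of the $O(L)$ doublings therefore takes $\widetilde O(n^{1.5})$ rounds. ∎

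By *clones* we mean the outputs of walks run from one common point, with independent randomness.

**Lemma 3.3.** Let the common point $x_0$ have distribution $\pi$.

(a) For each $f:C\to[0,1]$, we have $|Qf(x_0)-\mathbb E_\pi f|\le2/P$ with probability at least $1-2/P$.

(b) Let $y$ be an affine function of $x$ with values in $\mathbb R^{O(d)}$. Suppose $\mathbb E_\pi yy^\top\preceq I$ and $\mathbb E_\pi|y|^2\le b$, where $1\le b\le\widetilde O(d)$. Then $O(bL^3)$ clones estimate $\mathbb E_\pi yy^\top$ to operator-norm error $1/100$, with probability at least $1-P^{-1/2}$.

*Proof.* Suppose the set $\{Qf>\mathbb E_\pi f+2/P\}$ had measure at least $1/P$. Conditioning $\pi$ on it would give a $P$-warm start contradicting Theorem 2.2. The same argument applies to $1-f$, which proves (a).

For (b), replace $y$ by zero when $|y|^2$ exceeds a large constant times $bL^2$. By Lemma 2.1(2), this changes the second moment negligibly. With the required probability it affects no clone. Apply (a) to the $O(d^2)$ rescaled entries of the truncated matrix $yy^\top$. Given a typical $x_0$, the clones are then i.i.d., with second moment within $1/200$ of $\mathbb E_\pi yy^\top$. Now apply matrix Bernstein conditionally on $x_0$. ∎

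> **Algorithm 2: Moments$(C)$**
> 1. Set $M=I$, and let $\theta$ be a power of two in $[D^2,2D^2)$.
> 2. While $\theta>1$:
>    - Run a fresh pilot.
>    - From its output, draw $\widetilde O(n/\theta)$ clones, walking in the coordinates $8M^{-1/2}x$ with $\kappa=128\theta$.
>    - Let $\widehat A$ be the average of $xx^\top$ over the clones.
>    - Set $\theta\leftarrow\theta/2$, and then $M\leftarrow I+\widehat A/\theta$.
> 3. Draw $\widetilde O(n)$ clones in the same way from a fresh pilot. Return their empirical mean and covariance.

Cholesky factors may be used in place of matrix square roots. Let $\bar x$ and $\Sigma$ be the mean and covariance of $C$, and let $A=\Sigma+\bar x\bar x^\top$.

**Lemma 3.4.** Except with probability $\widetilde O(P^{-1/2})$, Algorithm 2 maintains
$$I\preceq M\preceq\tfrac32(I+A),\qquad A\preceq2\theta M,\tag{3.3}$$
and Theorem 2.2 applies to each of its batches.

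*Proof.* Initially (3.3) holds because $A\preceq D^2I$. The body contains $\mathsf B$, the ellipsoid $\bar x+\Sigma^{1/2}\mathsf B$, and the segment $[0,\bar x]$. It therefore contains their Minkowski average. Measured from $c=\bar x/2$, this average has support function
$$\tfrac13\big(|u|+|\Sigma^{1/2}u|+\tfrac12|\bar x\cdot u|\big)\ge\tfrac16\sqrt{u^\top(I+A)u}\ge\tfrac18\sqrt{u^\top Mu}.$$
Also $\mathbb E(x-c)(x-c)^\top\preceq A\preceq2\theta M$. These are the hypotheses of Theorem 2.2 in the coordinates $8M^{-1/2}x$.

The fresh pilot is independent of $M$. With the new value of $\theta$, apply Lemma 3.3(b) to $y=(A+\theta I)^{-1/2}x$, for which $\mathbb E|y|^2\le D^2/\theta$. This gives
$$\tfrac12(A-\theta I)\preceq\widehat A\preceq\tfrac12(3A+\theta I).$$
Since $\theta\ge1$, the new $M$ satisfies (3.3). ∎

*Proof of Theorem 1.1.* Apply Lemma 3.3(b) to the last batch with $y=(1,\Sigma^{-1/2}(x-\bar x))$. It shows that the returned mean and covariance define a near-isotropic position.

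There are $O(L)$ pilots. Each takes $\widetilde O(n^{1.5})$ rounds, and hence time $\widetilde O(n^{3.5})$. A batch has $B=\widetilde O(n/\theta)$ and $\kappa=O(\theta)$, so by (2.1) it also takes time $\widetilde O(n^{3.5})$. The remaining linear algebra costs $\widetilde O(n^3)$. Summed over all walks, there are $\widetilde O(n^2)$ rounds, which gives the query bounds. ∎

This proof applies to every well-rounded body of the form described in Section 2, including the lifts of $K$.

### 3.2 Outer loop: the general case

As in [9], we use Paouris' inequality to control the next body. The lift lets us take a longer step.

**Lemma 3.5.** Let $t'=(1+n^{-1/4}/50)t$. If an affine map $T$ makes $K^t$ near-isotropic, then $5T$ makes $K^{t'}$ well-rounded.

*Proof.* The inner ball persists because $K^t\subseteq K^{t'}$. It suffices to bound the second moment in coordinates where $K^t$ is exactly isotropic.

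The mean of $K^t$ is $(\bar x,0)$ and its covariance is $\operatorname{diag}(\Sigma,\sigma^2I)$, where $\bar x$ and $\Sigma$ are the mean and covariance of $\mu_t$. By (3.1), $\sigma^2=\Omega(t^2/n)$. Hence $|z|^2/\sigma^2=O(n)$ throughout $K^{t'}$.

Let $E=\{x:|\Sigma^{-1/2}(x-\bar x)|\ge c_1a\sqrt n\}$. Lemma 2.1(3) gives $\mu_t(E)\le e^{-a\sqrt n}$. Here $\Delta=O(\sqrt n)$, so for a large constant $a$, Lemma 3.1(c) gives
$$\mu_{t'}(E)\le e^{-4n}+e^{-\sqrt n}.$$
Finally, $K^t\subseteq K^{t'}\subseteq2K^t$. By Lemma 2.1(1), every point of $K^{t'}$ has norm $O(n)$ in the isotropic coordinates. The second moment is therefore $O(n)+O(n^2)\mu_{t'}(E)=O(n)$. ∎

*Proof of Theorem 1.2.* Algorithm 1 makes $\widetilde O(n^{1/4})$ iterations. By Lemma 3.5, each calls Moments on a well-rounded body.

At the end, $w_t\ge\frac12$ on $K$. So $K$ is the support of $\mu_t$, and its uniform density is at most twice that of $\mu_t$. By Lemma 2.1(1), the coordinates of step 3 make $K$ well-rounded. Multiplying the bounds of Theorem 1.1 by $\widetilde O(n^{1/4})$ gives the result. The failure probabilities sum to less than $\delta$ by the choice of $P$. ∎

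### 3.3 Volume

*Proof of Theorem 1.3.* Round $K$, record the determinant of the map, and truncate as in Section 3.1 to obtain $C$. Then $\operatorname{vol}C$ is the known constant $Z_1$, times the ratios $Z_{s'}/Z_s$ along the pilot's schedule, times a final ratio $\operatorname{vol}C/Z_s$.

By Lemma 3.1, each ratio equals $\mathbb EY$ up to relative error $O(e^{-4n})=O(P^{-4})$, and $\mathbb EY^2=O((\mathbb EY)^2)$. For the final ratio take $Y=1/w_s\in[1,2]$.

Run one pilot and keep its point at every radius. Group the radii into $O(L)$ dyadic ranges. If a range contains $k$ radii, draw $\Theta(kL/\varepsilon^2)$ clones at each of them and average $Y$. Multiply all the averages.

For the analysis, let $\overline Y=\min(Y/\mathbb EY,P^{1/4})$. Its mean is $1-O(P^{-1/4})$, and with high probability the truncation affects no clone. Apply Lemma 3.3(a) to rescalings of $\overline Y$ and $\overline Y^2$. Given a typical pilot, all clones are independent, with conditional means $1\pm O(P^{-1/4})$ and conditional second moments $O(1)$. The relative variance of the product is thus
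$$O\Big(\sum_{\text{ranges}}k\cdot\frac{\varepsilon^2}{kL}\Big)=O(\varepsilon^2),$$
with a constant as small as we wish. Chebyshev's inequality and a median of $O(\log(1/\delta))$ repetitions give the required accuracy.

The bodies in one range differ only in the scalar $s$, so their clones form one batch. By Lemma 3.2, it has $B=\widetilde O(n/(\kappa\varepsilon^2))$ walks. By (2.1), its time is
$$\widetilde O(n^{3.5}/\varepsilon+n^{3.38}/\varepsilon^2).$$
This is within the claimed bound, since $n^{3.5}/\varepsilon\le n^{3.75}+n^{3.25}/\varepsilon^2$.

After rounding, the walks use $\widetilde O(n^2/\varepsilon^2)$ rounds in total, which gives the query bounds. If $K$ is well-rounded in the oracle's coordinates, no rounding is needed and all matrices are diagonal. Each round then costs $\widetilde O(n)$, which proves the last assertion. ∎

### 3.4 Further improvement

The exponent $3.75$ comes from $n^{1/4}$ outer iterations, $n^{1.5}$ sequential rounds per pilot, and $n^2$ operations per round. We leave open whether subquartic time can be combined with the optimal $\widetilde O(n^3)$ membership queries, and whether the time for general bodies can be brought down to $\widetilde O(n^{3.5})$.

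## 4 Polytope Volume

*Proof of Theorem 1.4.* For $K=\{x:Gx\le b\}$, returning the first violated inequality is a separation oracle. A call consists of one product with the fixed $m\times n$ matrix $G$ and $O(m)$ comparisons.

Split $G$ into $\lceil m/n\rceil$ square blocks, padding the last one, and batch the products with each block as in (2.1). Since $K$ is bounded, $m>n$. The cost of every round therefore grows by a factor $O(m/n)$. The theorem follows from Theorem 1.3. ∎

## A Proof of the Sampling Bound

We prove Theorem 2.2. The dynamics are a variant of discrete bouncy particle samplers [21, 23], with a randomized normal velocity as in [19]. Translate so that $c=0$, and put
$$\tau=P^{-10},\qquad\eta=P^{-40},\qquad\rho=P^{-60},\qquad h=P^{-200}.$$
Let $\gamma=N(0,I_d)$, and let $S$ be surface measure on $\partial C$ divided by $\operatorname{vol}C$. Since $\mathsf B\subseteq C$, we have $S(\partial C)\le d$.

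### A.1 The walk

Let $g:C\to S^{d-1}$ be any measurable function. It will be an approximate normal. A *step* from $(x,v)$ is defined as follows.

- If $x+hv\in C$, the step is *free*, and we move to $(x+hv,v)$.
- Otherwise it is *blocked*. Write $v=w+ag$ with $g=g(x)$ and $w\perp g$. Draw $\xi\sim N(0,1)$, and let
$$J=\{b\in\mathbb R:\ x+h(w+bg)\notin C\ \text{ and }\ x+h(-w+bg)\notin C\}.$$
If $a\notin J$, move to $(x,-v)$. If $a\in J$, move to $(x,w-a'g)$, where $a'=\xi$ if $\xi\in J$ and $a'=a$ otherwise.

A step followed by the flip $v\mapsto-v$ is reversible for $\pi\otimes\gamma$. On free states it is the measure-preserving involution $(x,v)\mapsto(x+hv,-v)$. On blocked states with $a\notin J$ it is the identity. On the remaining states it sends $w$ to $-w$, which leaves $J$ unchanged, and applies a Metropolis update to $a$.

Consequently a step preserves $\pi\otimes\gamma$, and its adjoint is its conjugate by the flip. The flip acts trivially on functions of $x$. So drawing $v\sim\gamma$, taking $k$ steps and returning the position is reversible for $\pi$, whatever $g$ is.

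Let $\Lambda=O(\kappa\log d)$ bound the Poincaré constant of $\pi$. Let $T$ be $16\sqrt\Lambda$ rounded up to a multiple of $h$, so that $T\le P$. A *transition* draws $v\sim\gamma$ and then:

- with probability $1/2$, stays in place;
- with probability $1/4$, takes $k$ steps, with $k$ uniform in $\{0,\dots,T/h-1\}$;
- with probability $1/4$, draws $s$ uniformly from $[0,h]$ and moves to $x+sv$ if this point is in $C$.

The kernel $Q$ consists of $\Theta(L)$ transitions.

### A.2 Approximate normals

As in [13], we use the fact that a convex function is almost linear near most points. Let $f$ be the gauge of $C$, which is $1$-Lipschitz. At almost every $z\in\partial C$ there is a unique outer unit normal $u$. There $\zeta=\nabla f(z)=u/(u\cdot z)$ satisfies $1/P\le|\zeta|\le1$. Call $z$ *flat* if the nonnegative convex function
$$e(y)=f(z+y)-1-\zeta\cdot y$$
is at most $\eta\rho$ on $\rho\mathsf B$. In that case $e(y)\le\eta|y|$ on $\rho\mathsf B$, and $e$ is $2\eta$-Lipschitz on $\frac\rho2\mathsf B$.

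**Lemma A.1.** The points that are not flat have $S$-measure at most $4d^4\rho/\eta$.

*Proof.* Let $s=\rho\sqrt d$, and with $\mathbf e_i$ the standard basis put
$$\Gamma(x)=\sum_i\big(f(x+s\mathbf e_i)+f(x-s\mathbf e_i)-2f(x)\big).$$
The ball $\rho\mathsf B$ lies in the convex hull of the points $\pm s\mathbf e_i$, so $\max_{\rho\mathsf B}e\le\Gamma(z)$.

The integral of the $i$-th summand along a chord parallel to $\mathbf e_i$ is at most $2s^2$. Every hyperplane projection of $C$ has volume at most $\frac d2\operatorname{vol}C$. Hence $\mathbb E_\pi\Gamma\le d^2s^2$.

By homogeneity and convexity, $\Gamma(z)\le2\Gamma(\lambda z)$ for $\lambda\in[\frac12,1]$. Integrating along rays and using $u\cdot z\ge1$ gives $\int\Gamma\,dS\le4d\,\mathbb E_\pi\Gamma\le4d^4\rho^2$. Markov's inequality finishes the proof. ∎

For a blocked step, let $z=x+\theta hv$ be the point where the segment leaves $C$. Under $\pi\otimes\gamma$, the law of $(z,\theta,v)$ on blocked steps is dominated by
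$$h\,(u\cdot v)_+\,dS(z)\,d\theta\,d\gamma(v).\tag{A.1}$$
In particular, a step is blocked with probability at most $hd$.

Call a blocked step *good* if $z$ is flat, $\tau\le\theta\le1-\tau$, $u\cdot v\ge\tau$, and $|v|,|\xi|\le P$. By (A.1) and Lemma A.1, a stationary step is blocked but not good with probability at most $hP^{-8}$. Let $\Omega$ be the event that every blocked step among $T/h$ stationary steps is good. Then $\Pr(\Omega^c)\le P^{-7}$.

**Lemma A.2.** For either oracle there is a function $g$, computable in one round, such that $|g(x)-u|\le P^{-30}$ at every good step.

*Proof.* Whenever the rules below produce no nonzero vector, let $g(x)$ be a fixed unit vector.

*Separation.* We obtain a separation oracle for $C$ by returning the gradient of a violated $q_i$, or else the answer for $K$, in the current coordinates. Query it at $y=x+P^{-150}(x-o)$, and let $g(x)$ be the normalized answer.

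At a good step, $u\cdot(z-o)\ge1/P$ and $|x-z|\le hP$. So $y\notin C$ and $|y-z|\le\eta\rho$. By flatness, $C$ contains $z-\rho u$, and it contains $z+\frac\rho2t-\eta\rho Pu$ for every unit vector $t\perp u$. Separating $y$ from these points gives $g\cdot u\ge-\eta$ and $g\cdot t\le4\eta P$. Hence $|g-u|=O(\eta P)$.

*Membership.* Let $W$ be the linear part of the map to stored coordinates, and let $b_i=W^{-1}\mathbf e_i$. Find
$$\ell_i^\pm=\min\big(\rho/(4P),\ \sup\{\ell:x\pm\ell b_i\in C\}\big)$$
by bisection, to additive error $h^2$. Put $G_i=1/\ell_i^+-1/\ell_i^-$, and let $g(x)$ be $W^\top G$ normalized. Successive queries differ in $O(1)$ stored coordinates. Once the values and gradients of the quadratic constraints at $x$ are known, each query costs $O(1)$ operations.

At a good step, flatness shows that $\alpha=1-f(x)$ lies in $[hP^{-22},hP]$. Thus $\ell_i^\pm\ge hP^{-23}$, and the bisection error is negligible. Since $e$ is $2\eta$-Lipschitz and $4P\alpha/\rho\le\eta$,
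$$\alpha/\ell_i^\pm=(\pm\zeta\cdot b_i)_++O(\eta P),$$
whether or not the cap $\rho/(4P)$ is attained. Therefore $\alpha W^\top G=\zeta+O(\eta P^3)$, and $|g-u|=O(\eta P^4)$. ∎

At a good step, for $|b|\le P$,
$$u\cdot\big(x+h(\pm w+bg)-z\big)=h\big(b-\theta\,u\cdot v+O(P^{-29})\big),\qquad a=u\cdot v+O(P^{-29}).$$
For $b\ge a$ the first quantity is positive, so both points lie outside $C$. For $b\le0$ it is at most $-h\tau^2/2$, so both points lie in $C$ by flatness. Hence at a good step
$$a\in J,\qquad 0<a,a'\le P,\qquad a+a'\ge1\ \text{ whenever }\xi\ge1.\tag{A.2}$$

### A.3 The number of rounds

By convexity, a maximal run of free steps can be found by binary search in one round. So we only need to count blocked steps. Let $(X_k,V_k)$ be a stationary trajectory of $T/h$ steps.

A free step increases $X_k\cdot V_k$ by $h|V_k|^2$. A good blocked step decreases it by $(a+a')\,g\cdot x\ge(a+a')/2$, since $u\cdot z\ge1$. On $\Omega$, therefore,
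$$\sum_{\text{blocked}}(a+a')\le2\Big(T\max_k|V_k|^2+2\max_k|X_k||V_k|\Big).$$
By Gaussian tails, Lemma 2.1(2), and a union bound over the $P^{O(1)}$ steps, the right side is $\widetilde O(d\sqrt\kappa)$ except with probability $P^{-7}$.

The variables $\xi$ at successive blocked steps are independent, and $\Pr(\xi\ge1)>0.15$. By (A.2) and a Chernoff bound, there are $\widetilde O(d\sqrt\kappa)$ blocked steps except with probability $O(P^{-7})$. Transitions preserve warmness, so from a $P$-warm start the failure probability of the whole walk is $O(LP^{-6})\le1/P$.

### A.4 Mixing

The test function below is the usual corrector in hypocoercivity arguments [2].

**Lemma A.3.** If $P^{-2}\le p=\pi(E)\le\frac12$, then a stationary transition moves from $E$ to its complement with probability $\Omega(p)$.

*Proof.* Solve the Neumann problem $\operatorname{div}\nabla\varphi=\mathbf 1_E-p$ on $C$, and put $F=\nabla\varphi$. On a convex domain, $\varphi\in H^2$ and the $L^2$ norm of its Hessian is at most that of its Laplacian [6]. Together with the Poincaré inequality, this gives
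$$\mathbb E\|\nabla F\|_{\rm HS}^2\le p,\qquad\mathbb E|F|^2\le\Lambda p,\qquad F\cdot u=0\ \text{ on }\partial C.$$
Line integrals of $\nabla F$ below are justified for almost every $(x,v)$ by approximation in $H^1$.

Define $G(x,v)=v\cdot F(x)$ and $H(x,v)=v^\top\nabla F(x)v$. Under $\pi\otimes\gamma$,
$$\mathbb EG^2\le\Lambda p,\qquad\m
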